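# Which small worlds boost a weak classifier?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of recovering a connected community from noisy signals attached to the nodes of a network. Chiang, Lam, Liu and Poor (2013) view this problem as using the network to boost a poor classifier, but their guarantees require a classifier that is already very accurate. We ask which networks boost *every* classifier that is better than chance, and we answer the question for Kleinberg's small world model in every dimension $d$ and at every clustering exponent $r$.

The model boosts if and only if $d\le 2$ and $r\ge 2d$. In this range, which includes the critical exponent, a polynomial-time algorithm turns arbitrarily weak signals into a list of $O(k)$ nodes that contains 99% of any community of size $k\gg\log n$. When $r<2d$ and the signal strength is below a positive constant, no list of $O(k)$ nodes is guaranteed to contain even 1% of a community of polynomial size. In the plane the transition is therefore at exponent 4, far from the navigable exponent 2. We also show that the required signal strength tends to zero as $r$ increases to 4.

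## 1 Introduction

Suppose that a network contains an unknown connected set $S$ of $k$ nodes, and that a cheap classifier gives an independent noisy opinion on whether each node belongs to $S$. When $k$ is small compared with the network, the false alarms swamp the members. Chiang et al. (2013) proposed to remove them by using the connectivity of $S$. They analyzed Steiner-tree type algorithms on a family of sparse random graphs that includes the small world of Kleinberg (2000).

Their positive results assume that the two signal distributions are far apart. Boosting, in its usual sense, should need no such assumption. This leads to two questions.

**Is any advantage over chance enough?** Suppose the classifier approves 51% of the members and 50% of the other nodes. Can we still list 99% of $S$ with a constant factor of overhead?

**Which shortcuts help a community hide?** A small world is a grid with random links whose probability decays as the $r$-th power of distance. For every $r$, the expected degrees are bounded and the number of connected sets through a typical node grows exponentially in their size. Arguments that only count connected sets thus treat all exponents alike. We shall see that the answer to the first question depends on $r$.

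### 1.1 Existing results

The closest work concerns testing for the presence of an anomalous path. Arias-Castro et al. (2008) and Berger and Peres (2013) showed that on the planar lattice a path with a known starting point is detectable at every fixed signal strength. They also showed that this fails on regular trees, and Berger and Peres showed that it fails on $\mathbb Z^3$, using the unpredictable paths of Benjamini et al. (1998). Chatterjee and Zeitouni (2018), building on Lacoin (2010), removed the known starting point for Gaussian signals on the planar lattice, including for undirected crossing paths. Arias-Castro and Grimmett (2013) studied percolation-based tests on lattices, which need a signal bounded away from zero. The planar results do not allow long links.

Separately, Berger (2002) proved that for $d\le2$ the random walk on long-range percolation is transient when $d<r<2d$ and recurrent when $r\ge2d$. Our boundary is the same, but two obstacles stand between his theorem and ours.

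**Recurrence tests only a known node.** It supplies a linear statistic for deciding whether one given node starts a long path in $S$. We have no such node. At $r=2d$ there are links at every scale, and a path can cross a large box while visiting very few nodes.

**Transience controls only a mean.** It supplies random paths with a finite expected intersection. The standard argument for hiding a signal needs an exponential moment.

### 1.2 Our contribution

**An algorithm for arbitrarily weak signals.** For $d\le2$ and $r\ge2d$ we recover all but an arbitrarily small fraction of every community, for every pair of distinct signal distributions. The community may have any shape and may be chosen after the graph is drawn.

**A matching lower bound.** For every other $(d,r)$, there is a positive signal strength below which this is impossible, regardless of running time.

### 1.3 Organization

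Section 2 gives the model and the main theorem. Section 3 proves the lower bound, and Section 4 presents the algorithm. Section 5 draws the consequences for Gaussian signals.

## 2 The model

**The network.** Let $V=\{0,\dots,N-1\}^d$ and $n=N^d$, and write $|\cdot|$ for the maximum norm. The graph $G$ contains all nearest-neighbor grid edges. Every other pair is joined independently with probability

$$p_{uv}=\min\{1,\ \kappa|u-v|^{-r}/Z\},\qquad Z=\sum_{z\in\mathbb Z^d,\ 0<|z|\le N}|z|^{-r},$$

where $\kappa>0$ and $r\ge0$ are constants. This is the independent-link version of Kleinberg's model. The normalization $Z$ stays bounded exactly when $r>d$. Distance always means $|\cdot|$ unless we say graph distance.

**The community and the signals.** A *community* is a connected set $S$ of $k$ nodes, chosen by an arbitrary, possibly randomized, rule that sees $G$. Given $G$ and $S$, the signals are independent, with law $\mathcal D_1$ on $S$ and $\mathcal D_0$ elsewhere. We write $\chi=\mathrm E_{\mathcal D_0}(d\mathcal D_1/d\mathcal D_0)^2-1$, with $\chi=\infty$ if the density does not exist.

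**The detection algorithm.** An algorithm knows the parameters and sees the grid positions, the graph and the signals. Following Chiang et al. (2013), it is an *$(\alpha,\beta)$-detector* if, for every rule choosing $S$, its output satisfies $|\hat S|\le\alpha k$ and $|S\setminus\hat S|\le\beta k$ with high probability. We say that the model *boosts* if for all $\mathcal D_0\ne\mathcal D_1$ and $\beta>0$ there is a constant $\alpha$ for which an $(\alpha,\beta)$-detector exists.

**Theorem 2.1.** *Let $k=\lfloor n^\zeta\rfloor$ with $0<\zeta<1$. The small world model boosts if and only if $d\le2$ and $r\ge2d$.*

This follows from Theorems 3.1 and 4.1.

**Highlight of techniques.** The lower bound uses the second moment method for hidden paths (Arias-Castro et al., 2008; Berger and Peres, 2013). We route paths through a hierarchy of blocks, as is common in long-range percolation (Newman and Schulman, 1986; Berger, 2002; Biskup, 2004). By treating the presence of a link as one more noisy observation, we control the graph and the signals with a single recursion.

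The algorithm nests three linear tests. The inner tests discard most edges outside $S$, and so reduce the variance of the outer ones. This recalls distilled sensing (Haupt et al., 2011) and the bootstrapping of Chatterjee and Zeitouni (2018). Here no new measurements are taken, and each edge is judged by a test run in the graph *with that edge deleted*. The deletion makes the verdict independent of the edge's presence, which lets us screen links of every length at the critical exponent.

We use the following consequence of the generalized Hölder inequality of Finner (1992). If events $E_1,\dots,E_t$ are functions of independent variables, and each variable is read by at most $b$ of the events, then

$$\Pr[E_1\cap\dots\cap E_t]\le\prod_i\Pr[E_i]^{1/b}.\tag{1}$$

The letters $c,C$ denote positive constants that may change from line to line.

## 3 Lower bound

**Theorem 3.1.** *Let $k=\lfloor n^\zeta\rfloor$ with $0<\zeta<1$, and suppose that $r<2d$ or $d\ge3$. There is $\chi_0=\chi_0(d,r,\kappa,\zeta)>0$ with the following property. If $\chi\le\chi_0$, then for all constants $\alpha,\epsilon>0$ and all large $n$ there is a rule choosing $S$ such that every algorithm with $|\hat S|\le\alpha k$ satisfies*

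$$\mathrm E|S\setminus\hat S|\ge\begin{cases}(1-\epsilon)k&\text{if } r<2d,\\ (1/4-\epsilon)k&\text{if } d\ge3.\end{cases}$$

An $(\alpha,\beta)$-detector that discards oversized outputs has $\mathrm E|S\setminus\hat S|\le(\beta+o(1))k$. Hence Theorem 3.1 rules out boosting.

### 3.1 Communities with many legs

Our hard community consists of a known backbone and many independent random legs.

**Lemma 3.2.** *Fix $G$, a connected set $K$ and disjoint sets $B_1,\dots,B_I\subseteq V$. For each $i$, let $\nu_i$ be a distribution on $\ell$-element sets $\Lambda\subseteq B_i$ such that $K\cup\Lambda$ is connected. Assume that $|K|+I\ell\le k$, and that independent $\Lambda,\Lambda'\sim\nu_i$ satisfy*

$$\mathrm E\big[\,|\Lambda\cap\Lambda'|\,(1+\chi)^{|\Lambda\cap\Lambda'|}\big]\le A.\tag{2}$$

*Then there is a random community for which every algorithm with $|\hat S|\le\alpha k$ has*

$$\mathrm E|S\setminus\hat S|\ge I\ell-3(\alpha A/\ell)^{1/3}k-\sqrt{\ell k\log(k+1)}.$$

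*Proof.* Draw the legs $\Lambda_i\sim\nu_i$ independently and let $\Lambda_*$ be their union. Fix connected sets $K=K_0\subset K_1\subset\cdots$ that grow by one node at a time. Put $S=\Lambda_*\cup K_t$ for the first $t$ that gives $|S|=k$. Then $t\le k$.

Let $Y$ be signals with law $\mathcal D_1$ on $\Lambda_*$ and $\mathcal D_0$ elsewhere. The true signals can be generated by overwriting $Y$ on $K_t$ with fresh samples from $\mathcal D_1$. Hence $\hat S$ is one of $k+1$ sets $\hat S_0,\dots,\hat S_k$, each computed from $Y$ and independent randomness.

Let $\pi_v=\Pr[v\in\Lambda_*\mid Y]$. The legs remain independent given $Y$, so Hoeffding's inequality gives

$$\mathrm E\max_j\Big(|\hat S_j\cap\Lambda_*|-\sum_{v\in\hat S_j}\pi_v\Big)\le\sqrt{I\ell^2\log(k+1)}.$$

Moreover, for every $x>0$ we have $\sum_{v\in\hat S_j}\pi_v\le x\alpha k+\sum_v\pi_v\mathbf 1\{\pi_v>x\}$.

To bound the last sum on $B_i$, define

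$$\Phi=\mathrm E_{\nu_i}\prod_{u\in\Lambda}\frac{d\mathcal D_1}{d\mathcal D_0}(Y_u),$$

and let $\Phi_v$ be the same expectation with the extra factor $\mathbf 1\{v\in\Lambda\}$. Then $\pi_v=\Phi_v/\Phi$ and $\sum_v\Phi_v=\ell\Phi$. Write $\mathrm E_0$ for expectation when all signals have law $\mathcal D_0$. Condition (2) says that $\mathrm E_0\sum_v\Phi_v^2\le A$. Splitting according to whether $\Phi\le y$,

$$\mathrm E\sum_{v\in B_i}\pi_v\mathbf 1\{\pi_v>x\}=\mathrm E_0\sum_{v\in B_i}\Phi_v\mathbf 1\{\Phi_v>x\Phi\}\le\ell y+\frac A{xy}.$$

Sum over $i$ and take $y=\alpha x=(\alpha A/\ell)^{1/3}$. □

For $r<2d$ the legs will be unions of *cells*, which are aligned cubes of a constant side $s$. We ignore incomplete cubes at the boundary. Put $\epsilon_0=10^{-3}$, and define $\chi_0$ by $(1+\chi_0)^{2s^d}=1+\epsilon_0$. We first draw a route without looking at the graph, and then reweight so that only routes present in the graph survive.

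**Lemma 3.3.** *Let $\omega$ be a random route, drawn independently of a random environment. Let $W(\omega)\ge0$ be a weight with mean 1 over the environment. Suppose that each route of positive weight specifies a union of cells $\Lambda(\omega)$, and that two independent routes in the same environment satisfy*

$$\mathrm E\big[W(\omega)W(\omega')(1+\epsilon_0)^{\#\text{common cells}}\big]\le3.\tag{3}$$

*If $\chi\le\chi_0$, then with probability at least $1/24$ over the environment, the law of $\Lambda(\omega)$ reweighted by $W$ satisfies (2), with $A$ depending only on $s$ and $d$.*

*Proof.* The variable $\bar W=\mathrm E_\omega W(\omega)$ has mean 1 and second moment at most 3. By the Paley–Zygmund inequality, $\Pr[\bar W\ge1/2]\ge1/12$. Let

$$X=\mathrm E_{\omega,\omega'}\big[W(\omega)W(\omega')\,|\Lambda\cap\Lambda'|(1+\chi)^{|\Lambda\cap\Lambda'|}\big].$$

Since $s^dt(1+\epsilon_0)^{t/2}\le C(1+\epsilon_0)^t$ for all $t\ge0$, we have $\mathrm EX\le3C$, and so $\Pr[X>72C]\le1/24$. The left side of (2) is $X/\bar W^2$, so $A=288C$ works. □

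### 3.2 Hierarchical routes

Assume $d<r<2d$. Choose an integer $m$ so that $q=\lfloor m^d/3\rfloor$ satisfies $q\ge14$ and $q^2\ge2m^r$. This is possible because $r<2d$.

A *level-$j$ block* is an aligned cube of side $sm^j$. For $j\ge1$ it has $m^d$ children of level $j-1$. Fix three disjoint classes of $q$ child positions, called *entry*, *middle* and *exit* positions. A cell in a level-$j$ block has an address consisting of $j$ positions. It is an *entry cell* if all of them are entry positions, and an *exit cell* if all of them are exit positions.

We define a random route from an entry cell $x$ to an exit cell $y$ of a level-$j$ block. At level 0 it is the single cell. At level $j\ge1$:

1. Take the child containing $x$, a uniformly random middle child, and the child containing $y$.
2. Join a uniform exit cell of the first child to a uniform entry cell of the second by a *link*. Join the second child to the third in the same way.
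3. Within each of these three children, route recursively between its two designated cells.

All choices are independent. The route is a chain of $3^j$ distinct cells.

A link is *open* if some edge of $G$ joins its two cells. Distinct links are open independently. Since $Z$ is bounded, a link created at level $j$ is open with probability at least $1-\exp(-cs^{2d-r}m^{-rj})$. Therefore

$$1/\Pr[\text{open}]\le1+\theta_j,\qquad\theta_j=Cs^{r-2d}m^{rj}.$$

Put $\tau_j=\theta_jq^{-2(j-1)}$. Since $q^2\ge 2m^r$, we can fix $s$ so large that $\sum_{j\ge1}\tau_j\le\epsilon_0$. Give each route the weight

$$W(\omega)=\prod_{\text{links of }\omega}\frac{\mathbf 1\{\text{open}\}}{\Pr[\text{open}]}.$$

A route of positive weight is connected in $G$.

**Lemma 3.4.** *At every level, routes from a fixed entry cell to a uniform exit cell satisfy (3).*

*Proof.* After averaging over the graph, the expression in (3) is at most

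$$\Omega=(1+\epsilon_0)^{\#\text{common cells}}\prod_{\text{common links}}(1+\theta_{\text{level of the link}}).$$

Let $F_j^{ab}=\mathrm E\,\Omega$ for two routes in one level-$j$ block. Here $a=1$ means that their entry cells are equal, and $a=0$ that these are independent and uniform. The index $b$ describes the exit cells in the same way. By symmetry, the identity of a common terminal cell is irrelevant and $F_j^{10}=F_j^{01}$. Write $f_j=F_j^{00}-1$ and $g_j=F_j^{10}$.

We show by induction that all $F_j^{ab}\le2$. At level 0 they equal $1+\epsilon_0$.

At level $j$, each of the two top links contributes a factor $1+\theta_j\mathbf 1\{\text{the link is common}\}$. Expand these two factors. In the term without $\theta_j$, the entry, middle and exit children contribute independently. A child containing a prescribed common terminal contributes $g_{j-1}$. Any other child is shared with probability $1/q$, and so contributes $1+f_{j-1}/q$.

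In the remaining terms, one specified link is common with probability at most $q^{-2(j-1)}$, and both are common with probability at most $q^{-4(j-1)}$. Condition on the relevant event and on the choice of children. The three contributions are again independent, and each has mean 1 or some $F_{j-1}^{a'b'}\le2$. These terms therefore total at most $8(2\tau_j+\tau_j^2)\le24\tau_j$. We obtain

$$\begin{aligned}f_j&\le(1+f_{j-1}/q)^3-1+24\tau_j\le f_{j-1}/2+24\tau_j,\\ g_j&\le g_{j-1}(1+f_{j-1}/q)^2+24\tau_j,\\ F_j^{11}&\le g_{j-1}^2(1+f_{j-1}/q)+24\tau_j.\end{aligned}$$

The first line gives $\sum_{i\le j}f_i\le50\epsilon_0$. The second then gives $g_j\le(1+25\epsilon_0)e^{100\epsilon_0/q}<1.04$, and the third gives $F_j^{11}<2$. □

### 3.3 Proof of Theorem 3.1

In each case the legs are made long only after $\chi_0$ and $A$ have been fixed.

**The case $d<r<2d$.** Fix a large level $J$, and put $\ell=s^d3^J$ and $I=\lfloor(1-\epsilon/2)k/\ell\rfloor$. Take $30I$ distinct level-$J$ blocks, each sharing a face with the next, and fix an entry cell in each. There is room because $k=o(n)$. The graphs inside the blocks are independent. By Lemmas 3.3 and 3.4, with high probability at least $I$ blocks carry a leg distribution satisfying (2).

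It remains to find a short backbone. Let $d_j$ be the largest expected graph distance between two nodes of a level-$j$ block, using only edges inside it. Two distinct children are joined by an edge except with probability $\exp(-cm^{(2d-r)j})$. We can select this edge independently of their interiors, and use the grid if there is none. Thus

$$d_j\le2d_{j-1}+1+dsm^j\exp(-cm^{(2d-r)j})\le2d_{j-1}+C,$$

and $d_J\le C2^J$. Joining the fixed entry cells of consecutive blocks by shortest paths gives a connected set $K$ with $\mathrm E|K|\le C(2/3)^Jk$.

Hence $|K|\le\epsilon k/2$, and Lemma 3.2 applies, with probability at least $1-C(2/3)^J/\epsilon-o(1)$. Taking $J$ large in terms of $\alpha$ and $\epsilon$ proves the claim.

**The case $r\le d$.** Put $\zeta'=(1+\zeta)/2$ and $\zeta''=(1+\zeta')/2$. We first check that for every node $u$ and every set $F$ of at most $n^{\zeta'}$ nodes,

$$\sum_{v\notin F}p_{uv}\ge c,\tag{4}$$

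with $c$ independent of $s$. At least one orthant around $u$ lies in the grid up to distance $N/3$. So the sum of $|u-v|^{-r}$ over nodes with $N^{\zeta''}\le|u-v|\le N/3$ is at least $cZ$. The nodes of $F$ contribute at most $N^{d\zeta'-r\zeta''}=o(N^{d-r})=o(Z)$ to this sum, which proves (4).

Let $\ell=(J+1)s^d$ and define $I$ as before. Take $30I$ consecutive cells as roots, mark them used, and grow trees of cells to depth $J$. To process a cell, reveal its edges to the unused cells. These edges have not been revealed before, and only $O(k)$ nodes will ever be used.

Since $Z\to\infty$, (4) shows that the number of unused neighboring cells is a sum of independent indicators with mean at least $(c-o(1))s^d$. For a large constant $s$, this number is at least 2 with probability at least $0.9$. Using an extra coin, we give the cell two of these neighbors as children with conditional probability exactly $0.9$, and none otherwise. Children are marked used. The resulting trees are disjoint, and their shapes are independent Galton–Watson trees.

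A route is now a uniform binary string of length $J$. Its weight is $0.9^{-J}$ if it describes a branch of the tree, and 0 otherwise. Two routes have a longest common prefix of length $t$ with probability at most $2^{-t}$. The left side of (3) is therefore at most

$$\sum_{t\ge0}2^{-t}\big((1+\epsilon_0)/0.9\big)^{t+1}<3.$$

Let $K$ be the union of the roots, so that $|K|\le30k/(J+1)$. Lemmas 3.3 and 3.2 finish the proof as before.

**The case $d\ge3$.** There is a distribution on infinite nearest-neighbor paths from the origin of $\mathbb Z^3$, with infinite range, such that the number of nodes common to two independent samples has an exponential tail (Benjamini et al., 1998; see Berger and Peres, 2013, Section 2.3, for this form). The first $\ell$ distinct nodes of such a path satisfy (2) for small $\chi$, with $A$ independent of $\ell$.

Place such legs at the centers of $I=\lfloor k/(4\ell)\rfloor$ consecutive cubes of side $2\ell+1$. Join the centers by a grid path $K$ with at most $3I\ell$ nodes, and apply Lemma 3.2 with $\ell$ large. □

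## 4 An algorithm for arbitrarily weak signals

**Theorem 4.1.** *Let $d\in\{1,2\}$, $\kappa>0$ and $\mathcal D_0\ne\mathcal D_1$. There is $r_0<2d$ such that, for every $r\ge r_0$ and $\beta>0$, there is an $(\alpha,\beta)$-detector with constant $\alpha$ whenever $k/\log n\to\infty$. It does not need to know $k$, and it runs in polynomial time with high probability.*

The algorithm works at a large constant scale $R$, and we set $r_0=2d-1/\log R$. Call a random graph on $V$ *admissible* if its edges are independent and their probabilities satisfy

$$p_{uv}\le e\max\{\kappa,1\}\,|u-v|^{-2d}\max\{1,|u-v|/R\}^{1/4}.\tag{5}$$

For $r\ge r_0$ and $R\ge e^4$, the graph $G$ is admissible. Deleting a fixed pair preserves admissibility. Until Section 4.3, constants do not depend on $R$.

**Splitting the signals.** We first convert each signal into three bits $\xi^1,\xi^2,\xi^3\in\{\pm1\}$. They will be independent, with mean 0 outside $S$ and mean $\lambda>0$ on $S$. This is a form of the cloning used by Brennan et al. (2019).

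Choose an event $E$ with $e_1=\mathcal D_1(E)>e_0=\mathcal D_0(E)$, and let $U_\lambda$ be the law of three independent bits of mean $\lambda$. On seeing the signal $y$, sample from

$$U_0+\frac{\mathbf 1\{y\in E\}-e_0}{e_1-e_0}\,(U_\lambda-U_0).$$

This is a probability distribution for small $\lambda$. It averages to $U_0$ under $\mathcal D_0$ and to $U_\lambda$ under $\mathcal D_1$. By *the null* we mean that all bits are unbiased and independent of the graph.

Partition $V$ into *blocks* of side $R$, truncated at the boundary, and let $L=(5R)^d$. A node is *deep* if it is the midpoint of a simple path in $S$ with $4L+1$ nodes. The main step is to build a strong classifier for blocks.

**Proposition 4.2.** *For every $\delta>0$ and all large $R$, there is a rule for flagging blocks with the following properties.*

1. *The flag of a block reads only bits at nodes within distance $3R$ of it, and edges with an endpoint at such a node.*
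2. *Under the null, on an admissible graph, each block is flagged with probability at most $\delta$.*
3. *For every fixed $G$ and $S$, a block containing a deep node is flagged with probability at least $1-\delta$.*

### 4.1 The basic test

An *arc* is an oriented edge. For a potential $\phi:V\to[0,1]$, write $\nabla\phi(u,v)=(\phi(v)-\phi(u))^+$. Given $\phi$, a set $\mathcal A$ of arcs and one layer of bits $\xi$, define

$$w(u)=\max_{(u,v)\in\mathcal A}\nabla\phi(u,v),\qquad\sigma^2=\sum_uw(u)^2\le\sum_{\mathcal A}(\nabla\phi)^2,$$

where an empty maximum is 0. The basic test *fires* if $\sigma^2>\eta$ or $\sum_uw(u)\xi_u\ge\lambda/4$. Here $\eta>0$ is a parameter, and we put $\delta_1=\exp(-\lambda^2/(32\eta))$.

**Lemma 4.3.** *Suppose that $\mathcal A$ is determined by the graph and the other layers of bits.*

*(a) Under the null and given $\mathcal A$, the test fires with probability at most $\mathbf 1\{\sigma^2>\eta\}+e^{-\lambda^2/(32\sigma^2)}\le C_\eta\sigma^2$.*

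*(b) Fix the graph and $S$. Suppose that $S$ contains a simple path from $\{\phi=0\}$ to $\{\phi=1\}$, and that each of its arcs with $\nabla\phi>0$ lies in $\mathcal A$ with probability at least $1-\gamma$. Then the test fails to fire with probability at most $2\gamma+\delta_1$.*

*Proof.* Part (a) is Hoeffding's inequality, with $C_\eta=1/\eta+32/\lambda^2$.

For (b), the sum of $\nabla\phi$ along the path is at least 1. By Markov's inequality, arcs of $\mathcal A$ carry at least half of this sum except with probability $2\gamma$. The arcs of the path have distinct tails, so in that case $\sum_uw(u)\xi_u$ has conditional mean at least $\lambda/2$. Either $\sigma^2>\eta$ and the test fires, or Hoeffding's inequality bounds the failure probability by $\delta_1$. □

Let $y\in V$ and $16\le a<b\le R$, with $\Delta=\log\log b-\log\log a\ge\log2$. Let $\rho(u)$ be $|u-y|$ clipped to the interval $[a,b]$, and define

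$$\phi_{y,a,b}(u)=\frac{\log\log\rho(u)-\log\log a}{\Delta}.$$

**Lemma 4.4.** *There is $C_0=C_0(\kappa)\ge1$ such that, under (5), the potential $\phi=\phi_{y,a,b}$ satisfies*

$$\sum_{u,v}p_{uv}(\nabla\phi)^2\le\frac{C_0}{\Delta},\qquad\sum_{u,v}p_{uv}(\nabla\phi)^4\le\frac{C_0}{\Delta^4\log^3a}.$$

*Proof.* Only tails $u$ with $|u-y|<b$ contribute. Fix one, and write $\rho=\rho(u)$ and $t=|u-v|$. Then

$$\Delta\,\nabla\phi(u,v)\le\frac{\log(1+t/\rho)}{\log\rho}.$$

The probabilities $p_{uv}$ at distance $t$ sum to at most $Ct^{-d-1}\max\{1,t/\rho\}^{1/4}$. Splitting at $t=\rho$ and using $d\le2$, we get

$$\sum_vp_{uv}\log^2(1+t/\rho)\le C\rho^{-d}\log\rho,\qquad\sum_vp_{uv}\log^4(1+t/\rho)\le C\rho^{-d}.$$

Finally, $\sum_u\rho^{-d}/\log\rho\le C\Delta$ and $\sum_u\rho^{-d}/\log^4\rho\le C/\log^3a$. □

### 4.2 Three rounds of screening

We now prove Proposition 4.2. When $d=2$ and $r=4$, the natural linear statistic for a block has variance of order $\log R$. We therefore need to discard all but an $o(1/\log R)$ fraction of the null edges. The first round keeps a fraction $(\log R)^{-c_1}$ for a small $c_1$, and the second improves the exponent to 2.

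The first two tests take a graph $H$ and a node $y$ as input. Their null bounds hold for every admissible $H$.

**Round 1.** Let $a=\exp((\log R)^{1/4})$ and $b=\exp((\log R)^{1/2})$, so that $\Delta=\frac14\log\log R$. The test $T_1(H,y)$ is the basic test with potential $\phi_{y,a,b}$, all arcs of $H$, and bits $\xi^1$. It reads only bits within distance $b$ of $y$ and edges with an endpoint there.

The sum of $(\nabla\phi)^2$ over the arcs of $H$ has one independent term per pair. By Lemma 4.4 and Chebyshev's inequality, it exceeds $2C_0/\Delta$ with probability at most $(\log R)^{-3/4}$. Also $2C_0/\Delta\le\eta$ for large $R$. Lemma 4.3(a) then gives, for large $R$,

$$\Pr_{\rm null}[T_1\text{ fires}]\le(\log R)^{-3/4}+e^{-\lambda^2\Delta/(64C_0)}\le(\log R)^{-c_1},\qquad c_1=\frac{\lambda^2}{300C_0}.\tag{6}$$

Suppose instead that $y$ starts a simple path of $H$ with $L$ nodes, all in $S$. This path must reach distance $b$ from $y$, so $T_1$ fails with probability at most $\delta_1$.

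The constant $c_1$ does not depend on $\eta$. We may therefore fix $M=\lceil30/c_1\rceil$, then fix $\eta$ so that $7M\delta_1\le\delta$, and take $R$ large last.

**Round 2.** Define radii $\rho_i=R^{2^{i-M-2}}$, so that $\rho_{i+1}=\rho_i^2$ and $\rho_{M+2}=R$. A *jump* is an edge $uv$ of $H$ with $|u-y|\le\rho_i$ and $|v-y|>\rho_{i+1}$ for some $0\le i\le M+1$.

For $1\le i\le M$, the *$i$-th ring test* is the basic test with potential $\phi_{y,\rho_i,\rho_{i+1}}$ and bits $\xi^2$. It uses those arcs $(u,v)$ of $H$ for which

- both endpoints lie in $V_i=\{z:\rho_{i-1}<|z-y|\le\rho_{i+2}\}$, and
- $T_1(H-uv,v)$ fires.

The test $T_2(H,y)$ fires if there is a jump or if all $M$ ring tests fire. It reads only bits within distance $2R$ of $y$ and edges with an endpoint there.

Consider the null. By (5), a jump exists with probability at most $C\sum_i(\rho_i/\rho_{i+1})^d\le CM/\rho_0$. The outcome of $T_1(H-uv,v)$ is independent of the presence of $uv$, and $H-uv$ is admissible. By (6) and Lemma 4.4, each ring test therefore has

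$$\mathrm E\,\sigma^2\le(\log R)^{-c_1}\sum_{u,v}p_{uv}(\nabla\phi)^2\le C(\log R)^{-c_1}.$$

For large $R$, a node lies within distance $b$ of at most five of the sets $V_i$. So each bit and each edge is read by at most ten ring tests. Lemma 4.3(a) and (1) give, for large $R$,

$$\Pr_{\rm null}[T_2\text{ fires}]\le CM/\rho_0+\big(CC_\eta(\log R)^{-c_1}\big)^{M/10}\le(\log R)^{-2}.\tag{7}$$

Now suppose that $y$ starts a simple path of $H$ with $2L$ nodes, all in $S$. We may assume that there is no jump. Then every arc with a positive increment for the $i$-th potential has both endpoints in $V_i$.

The path reaches distance $\rho_{i+1}$ within its first $L$ nodes. For each arc $(u,v)$ of this initial part, the rest of the path starts at $v$, avoids $uv$ and has at least $L$ nodes. Hence Lemma 4.3(b) applies with $\gamma=\delta_1$. Each ring test fails with probability at most $3\delta_1$, and $T_2$ fails with probability at most $3M\delta_1$.

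**Round 3.** For a block $Q$, run the basic test with potential $\phi(u)=\min\{1,\operatorname{dist}(u,Q)/R\}$, bits $\xi^3$, and those arcs $(u,v)$ of $G$ for which $T_2(G-uv,u)$ fires. Flag $Q$ if this test fires.

Only tails within distance $R$ of $Q$ matter, and in this round an arc is screened at its *tail*. This proves property 1, however long the arc is.

Since $\nabla\phi(u,v)\le\min\{1,|u-v|/R\}$, condition (5) gives

$$\sum_{u,v}p_{uv}(\nabla\phi)^2\le CR^d\sum_{t\ge1}t^{-d-1}\max\{1,t/R\}^{1/4}\min\{1,t/R\}^2\le C\log R.$$

By (7) and the same independence as in Round 2, $\mathrm E\,\sigma^2\le C/\log R$ under the null. Lemma 4.3(a) proves property 2 for large $R$.

Finally, let $x\in Q$ be deep. Follow its path in one direction until it reaches distance $R$ from $Q$, which takes at most $L$ nodes. For each arc $(u,v)$ on this stretch, the path read *backwards* from $u$ avoids $uv$ and has at least $2L$ nodes. Lemma 4.3(b) with $\gamma=3M\delta_1$ bounds the failure probability by $7M\delta_1\le\delta$. This proves property 3. □

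### 4.3 From flags to the community

Let $G^*$ be the graph on blocks in which two blocks are adjacent if an edge of $G$ joins them. Its edges are independent. By (5), blocks whose indices are at distance $t$ are adjacent with probability at most $Ct^{-2d+1/4}$, with $C$ independent of $R$. The flags are accurate enough that we can now count connected sets, as Chiang et al. (2013) do for strong signals.

**Lemma 4.5.** *With high probability, the following hold in both $G$ and $G^*$. For every $t$ there are at most $n^3C^t$ connected sets of size $t$. Every connected set $U$ has at most $C(|U|+\log n)$ neighbors.*

*Proof.* Both graphs have independent edges and expected degrees at most some $c_2\ge1$. There are at most $4^t$ ordered rooted trees of size $t$. Summing over embeddings one leaf at a time shows that the expected number of trees of size $t$ is at most $n(4c_2)^t$. Markov's inequality gives the first claim.

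Given that a tree is present, the number $X$ of edges leaving its node set satisfies $\mathrm E\,e^X\le e^{2c_2t}$. Markov's inequality and a union bound give the second claim. □

Generate null bits at all nodes, and obtain the true bits by resampling on $S$. Call a block *null-flagged* if it is flagged when the null bits are used. By property 1, each bit and each edge is read by at most $2\cdot7^d<100$ blocks.

**Lemma 4.6.** *If $\delta$ is small enough in terms of $\kappa$, then with high probability every connected set $U$ in $G^*$ with $|U|\ge\log n$ contains at most $|U|/4$ null-flagged blocks.*

*Proof.* Fix a tree $T$ on $t$ blocks and a subset of at least $t/4$ of them. By Hölder's inequality and (1), the probability that $T\subseteq G^*$ and the whole subset is null-flagged is at most

$$\Pr[T\subseteq G^*]^{3/4}\,\delta^{t/1600}.$$

For $d\in\{1,2\}$ we have $\frac34(2d-\frac14)>d$. So the $3/4$ powers of the adjacency probabilities at any block sum to at most a constant $c_3$ independent of $R$. Summing over trees and subsets gives at most $n(8c_3\delta^{1/1600})^t\le ne^{-2t}$ for small $\delta$. Now sum over $t\ge\log n$. □

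Fix such a $\delta\le4^{-200}$, and then fix $R$ by Proposition 4.2. Neither depends on $\beta$. Choose an integer $h$ with $2^{1-h}\le\beta/3$, and let $t_0=\lceil\log n\rceil$. A *growth sequence* is a sequence of $t_0$ distinct blocks in which each block after the first is adjacent in $G^*$ to an earlier one.

**The algorithm.**

- *Step 1. Flag.* Apply Proposition 4.2 to every block.
- *Step 2. Connect.* Call a block *supported* if it starts a growth sequence in which, for every $h\le t\le t_0$, at least half of the first $t$ blocks are flagged.
- *Step 3. Expand.* Output all nodes within graph distance $2L$ of a supported block.

Step 2 is a dynamic program over connected sets of at most $t_0$ blocks. By Lemma 4.5 there are polynomially many of these. To prove Theorem 4.1 it remains to bound the size of the output and the number of misses.

**The size of the output.** Assume the conclusions of Lemmas 4.5 and 4.6. Let $U_0$ be the set of blocks within distance $3R$ of $S$. It is connected, and $t_0\le|U_0|\le7^dk$. Outside $U_0$, flagged and null-flagged mean the same thing.

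Start with $U=U_0$. While some supported block is at graph distance more than $h$ from $U$ in $G^*$, take its sequence $Q_1,\dots,Q_{t_0}$. Some $Q_t$ is adjacent to $U$, since otherwise the sequence would avoid $U_0$ and contradict Lemma 4.6. For the first such $t$, the blocks $Q_1,\dots,Q_t$ lie outside $U$, and $t>h$. Add them to $U$.

The set $U$ stays connected, and at least half of the added blocks are null-flagged. At the end, Lemma 4.6 gives $(|U|-|U_0|)/2\le|U|/4$, so $|U|\le2|U_0|$. Every supported block is then within graph distance $h$ of $U$.

The union of a connected set of blocks is connected in $G$. We may therefore apply the neighbor bound of Lemma 4.5 first $h$ times in $G^*$ and then $2L$ times in $G$. This gives $|\hat S|\le\alpha k$ for a constant $\alpha$.

**The number of misses.** Fix a graph satisfying Lemma 4.5 and a community $S$. Take a spanning tree of $S$ and delete all its leaves, $2L$ times in succession. Let $S^\circ$ be what remains.

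A tree with at least three nodes is covered by its non-leaves and their neighbors. Lemma 4.5 and $k\gg\log n$ therefore give $|S^\circ|\ge ck$. The set $S^\circ$ is connected, its nodes are deep, and every node of $S$ is within graph distance $2L$ of it. The blocks meeting $S^\circ$ form a connected set $S^*$ of at least $t_0$ blocks.

For each $v\in S$, fix a growth sequence inside $S^*$ that starts at a block within graph distance $2L$ of $v$. Say that $v$ *fails at $t$* if more than half of the first $t$ blocks of this sequence are unflagged. A missed node must fail at some $t\ge h$. By property 3 and (1),

$$\Pr[v\text{ fails at }t]\le2^t\delta^{t/200}\le2^{-t}.$$

Fix a constant $h'>h$. Let $X$ count the nodes that fail at some $t\in[h,h']$, and let $X'$ count those that fail at some $t>h'$. Then $\mathrm EX\le\beta k/3$ and $\mathrm EX'\le2^{-h'}k$.

The indicators of two nodes in $X$ are independent unless their starting blocks are within graph distance $Ch'$ in $G^*$. By Lemma 4.5, each indicator therefore depends on only $O(\log n)$ others, and $\operatorname{Var}X=O(k\log n)=o(k^2)$. Chebyshev's and Markov's inequalities give

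$$\Pr\big[|S\setminus\hat S|>\beta k\big]\le o(1)+3\cdot2^{-h'}/\beta.$$

Since $h'$ is arbitrary, this probability tends to zero. This proves Theorem 4.1. □

## 5 The Gaussian signal case

Let $\mathcal D_0=N(0,1)$ and $\mathcal D_1=N(\mu,1)$, as in the signaling pathway model of Chiang et al. (2013), and let $k=\lfloor n^\zeta\rfloor$. Define $\mu_c(r)$ as the infimum of those $\mu>0$ for which every $\beta>0$ admits an $(\alpha,\beta)$-detector with constant $\alpha$.

**Corollary 5.1.** *If $d\ge3$, then $\mu_c(r)>0$ for every $r$. If $d\le2$, then*

$$\mu_c(r)>0\ \text{ for } r<2d,\qquad\mu_c(r)=0\ \text{ for } r\ge2d,\qquad\lim_{r\uparrow2d}\mu_c(r)=0.$$

*Proof.* Here $\chi=e^{\mu^2}-1$, so the positivity statements follow from Theorem 3.1. For $d\le2$ and each $\mu>0$, Theorem 4.1 gives $r_0<2d$ such that $\mu_c(r)\le\mu$ for all $r\ge r_0$. □

Proposition 5.1 of Chiang et al. (2013) assumes that $\mu$ exceeds a constant. On the navigable small world, $d=r=2$, Corollary 5.1 shows that every algorithm needs an assumption of this kind. In the plane with $r\ge4$, no such assumption is needed.

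Our overhead $\alpha$ is independent of $n$ and $k$, but it is enormous for weak signals, and we have not tried to optimize it. We also leave open the rate at which $\mu_c(r)$ vanishes, and whether a Steiner tree computed directly from the raw signals boosts when $r\ge4$.
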